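# WHAT ORTHOGONALITY BUYS IN PERSONALIZED FEDERATED LEARNING: IDENTIFIABILITY AND AN EXACT CONDITIONING EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent model of personalized federated learning (PFL) writes each client's parameter as a vector in a shared $k$-dimensional subspace plus a sparse residual orthogonal to that subspace. Orthogonality is meant to separate the two parts. We determine how well it does so. Suppose that each coordinate appears in the residuals of at most a fraction $\alpha$ of the clients. Without orthogonality, identifiability fails once $\alpha>1/(2k+2)$. With orthogonality and diverse heads, the threshold is $1/4$ at every rank, with no incoherence assumption. The gain has a price. For residuals of magnitude $\Lambda$, the worst-case condition number of the subspace has order $\Lambda^{L}$, where $L\approx\log k/\log(1/(2\alpha)-1)$ is given by an explicit integer recursion. This exponent is exact for all but at most $k-1$ values of $\alpha$. It also governs the minimax error in noisy federated regression, where the required number of samples per client scales as $\Lambda^{2L}$ and adding clients saves at most logarithmic factors.

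## 1 INTRODUCTION

Representation-based PFL lets clients with little data learn common features and fit only a small local head (Collins et al., 2021). Clients often need something that the common features omit, and a sparse local correction is a cheap way to supply it (Pal et al., 2024). The matrix of client parameters is then low-rank plus sparse. FedORS (Anonymous, 2027) adds one more requirement: every sparse residual is orthogonal to the shared subspace.

It is not clear what this requirement achieves. Orthogonality separates a residual from a *known* subspace, but the subspace must itself be learned. The convergence theorem of FedORS assumes that the part of each parameter left unexplained by the current iterate is exactly sparse in every round, and its bound has an error floor. Its guarantee for new clients takes an accurate subspace as a hypothesis. Neither result says when the client parameters determine that subspace.

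General low-rank plus sparse theory leaves the same gap. Call the largest fraction of clients whose residuals use a given coordinate the *load*. Standard guarantees for arbitrary supports require a $\mu$-incoherent low-rank part and load $O(1/(\mu k))$ (Hsu et al., 2011; Netrapalli et al., 2014). The multi-task guarantee of Pal et al. (2024) requires load $O(1/(\mu k^2))$. Without further structure, no method can go beyond order $1/k$.

We therefore ask: *up to what load does orthogonality determine the shared subspace, and how stably?* Our contributions are as follows.

- **A threshold independent of the rank.** With diverse heads, such as Gaussian ones, the decomposition is unique at every load below $1/4$. The subspace and residuals may be chosen after seeing the heads, and the residuals may be arbitrarily large. The constant $1/4$ is optimal.
- **An exact conditioning exponent.** Between loads $1/(2k+2)$ and $1/4$, the condition number is an integer power of the residual magnitude. The power climbs a staircase to $k-1$. At constant load, and for large rank and magnitude, the condition number is $\Lambda^{\Theta(\log k)}$.
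- **Sample complexity.** Constrained least squares attains this exponent from $\tilde O(k+s+dk/n)$ samples per client, where $s$ is the residual sparsity, $d$ the dimension and $n$ the number of clients. A minimax lower bound has the same exponent.

These results are information-theoretic. We do not claim a polynomial-time estimator.

## 2 PROBLEM FORMULATION

This section fixes notation and states the model.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $A^+$ the pseudoinverse. For column-orthonormal $B,B'\in\mathbb R^{d\times k}$, let
$$\operatorname{dist}(B,B')=\|(I-B'B'^\top)B\|=\|BB^\top-B'B'^\top\|.$$

### 2.2 The Orthogonal Residual Model

A *configuration* $(B,W,S)$ consists of a column-orthonormal representation $B\in\mathbb R^{d\times k}$, heads $W=[w_1,\dots,w_n]\in\mathbb R^{k\times n}$, and residuals $S=[s_1,\dots,s_n]\in\mathbb R^{d\times n}$. Its client parameters are
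$$\Theta=[\theta_1,\dots,\theta_n]=BW+S. \tag{2.1}$$

**Assumption 1 (Orthogonality)** $B^\top S=0$.

**Assumption 2 (Load)** *Every row of $S$ has at most $\alpha n$ nonzero entries.*

**Assumption 3 (Magnitude)** $\|S\|\le\Lambda\sqrt n$, *where $\Lambda\ge1$.*

We also need the heads to have no sparse structure of their own. For $\delta\in(0,1/4)$, define $c_\delta>0$ by $2^{1/\delta}e\,(2c_\delta)^\delta=\delta/4$.

**Assumption 4 (Diverse heads)** *We have $\|W\|\le2\sqrt n$. Moreover, let $a\in[k]$, let $A\in\mathbb R^{a\times k}$ have orthonormal rows, and let $M$ have $a$ rows and at most $a/\delta$ columns. For every such choice, at most $\delta n$ clients satisfy*
$$\|Aw_i-Mz\|<c_\delta\sqrt a\quad\text{for some }z\text{ with at most }(1-\delta)a\text{ nonzero entries.} \tag{2.2}$$

Assumption 1 is taken from FedORS, and Assumption 2 is the row-sparsity condition of Pal et al. (2024). Since the heads have unit scale, $\Lambda$ measures the residuals relative to the heads. Lemma 1 shows that standard Gaussian heads satisfy Assumption 4 with high probability once $n\gtrsim k^3$. No condition is placed on $B$.

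Unless stated otherwise, we fix $0<\alpha_-<\alpha<\alpha_+<1/4$ and take $\delta$ small enough that
$$(2\alpha+\delta)(1+\delta)^2\le2\alpha_+(1-\delta)(1-2\delta). \tag{2.3}$$
Positive constants $c,C$ depend only on these four numbers and may change from line to line.

## 3 IDENTIFIABILITY AND CONDITIONING

We first define the exponent, then give matching upper and lower bounds.

### 3.1 The exponent

**Definition 1 (Conditioning exponent)** *For $0<\alpha<1/4$, set*
$$\gamma=\frac1{2\alpha}-1,\qquad r_0=1,\qquad r_{t+1}=\lceil\gamma r_t\rceil,\qquad L(k,\alpha)=\max\{t:r_t\le k\}. \tag{3.4}$$
*We abbreviate $L_\pm=L(k,\alpha_\pm)$.*

Since $\gamma^t\le r_t\le\gamma^{t+1}/(\gamma-1)$, we have $L(k,\alpha)=\log k/\log\gamma+O_\alpha(1)$. The exponent is nondecreasing in $\alpha$. It equals $0$ exactly when $\alpha<1/(2k+2)$, and it reaches its maximum $k-1$ exactly when $\alpha\ge(k-1)/(4k-2)$. It therefore has at most $k-1$ jumps. Away from these jumps, $\alpha_\pm$ can be chosen so that $L_-=L_+$.

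Table 1: The exponent at rank $k=64$.

| Load $\alpha$ | 0.005 | 0.03 | 0.08 | 0.12 | 0.17 | 0.21 | 0.249 |
|---|---|---|---|---|---|---|---|
| $L(64,\alpha)$ | 0 | 1 | 2 | 3 | 6 | 10 | 63 |

### 3.2 Theoretical analysis

The first theorem shows that nearby client parameters force nearby representations, even if a small fraction of clients is ignored.

**Theorem 1** *Let $(B,W,S)$ satisfy Assumptions 1–4, and let $(B',W',S')$ satisfy Assumptions 1–2. For every set $\mathcal G$ of at least $(1-\delta)n$ clients,*
$$\operatorname{dist}(B,B')\le(2k)^C\Lambda^{L_+}\Big(\frac1n\sum_{i\in\mathcal G}\|\theta_i-\theta_i'\|^2\Big)^{1/2}. \tag{3.5}$$

The second theorem shows that the exponent is attained whatever the heads are.

**Theorem 2** *Let $d\ge Ck$, $n\ge C$, $\Lambda\ge C$, $0<\varepsilon\le c$, and $\|W\|\le2\sqrt n$.*

*(a) There are configurations $(B,W,S)$ and $(B',W',S')$ satisfying Assumptions 1–3 such that $\|W'-W\|\le C\varepsilon\sqrt n$ and*
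$$\operatorname{dist}(B,B')\ge c\varepsilon,\qquad\|\theta_i-\theta_i'\|\le(2k)^C\Lambda^{-L_-}\varepsilon\|w_i\|\quad(i\in[n]). \tag{3.6}$$
*Both configurations are supported on the first $Ck$ coordinates, and each $\theta_i-\theta_i'$ is orthogonal to both representations.*

*(b) If instead $\alpha>1/4$, the same holds with $\Theta=\Theta'$ and with constants depending only on $\alpha$.*

Taking $\Theta=\Theta'$ gives the identifiability threshold.

**Corollary 1** *Let $W$ have independent $\mathcal N(0,1)$ entries, with $n\ge Ck^3$ and $\alpha<1/4$. With probability at least $1-Ce^{-cn}$, the following holds for all $d,B,S$ satisfying Assumptions 1–2. Any configuration that satisfies these two assumptions and has the same $\Theta$ also has the same subspace and residuals.*

*For large enough $d$ and $n$, this conclusion fails when $\alpha>1/4$. If Assumption 1 is dropped, it already fails when $\alpha>1/(2k+2)$.*

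Let $\kappa$ be the smallest number such that $\operatorname{dist}(B,B')\le\kappa\|\Theta-\Theta'\|_F/\sqrt n$ for all pairs of configurations satisfying Assumptions 1–4.

**Corollary 2** *If $d\ge Ck$, $n\ge Ck^3$ and $\Lambda\ge C$, then*
$$(2k)^{-C}\Lambda^{L_-}\le\kappa\le(2k)^C\Lambda^{L_+}. \tag{3.7}$$
*In particular, for fixed $k$ and $\alpha$ away from the jumps, $\kappa\asymp\Lambda^{L(k,\alpha)}$ uniformly in $d$, $n$ and $\Lambda$.*

**Where the recursion comes from.** Suppose we tilt $a$ directions of the subspace and try to hide the tilt in the residuals. The difference of two residual matrices has load at most $2\alpha$, so hiding the tilt takes a space of dimension at least $a/(2\alpha)$. The tilt supplies $a$ of these dimensions. The other $\gamma a$ must come from adjusting the heads.

Without orthogonality, such adjustments are free. With it, $w_i=B^\top\theta_i$, so a head coordinate can change only if its direction is also tilted. A residual of size $\Lambda$ allows this second tilt to be $\Lambda$ times smaller than the first. The second tilt must be hidden in turn, and the rank is exhausted after $L$ steps. At $\alpha=1/4$ we have $\gamma=1$, and a tilt can hide itself.

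## 4 SAMPLE COMPLEXITY

We now pass from parameters to data. Client $i$ observes $X_i\in\mathbb R^{d\times m}$ and
$$y_i=X_i^\top\theta_i+\sigma\xi_i, \tag{4.8}$$
where all entries of the $X_i$ and $\xi_i$ are independent standard Gaussians. Let $\mathcal C$ be the class of configurations that satisfy Assumptions 1–4 and have $s$-sparse residuals.

The least-squares estimator minimizes $\sum_i\|y_i-X_i^\top\hat\theta_i\|^2$, to within an additive $\sigma^2$, over configurations with $s$-sparse residuals that satisfy Assumptions 1–2. It does not use $\Lambda$.

**Theorem 3** *Let $h=(k+s+dk/n)\log(2dmn)$.*

*(a) If $m\ge Ch$, then for every configuration in $\mathcal C$, with probability at least $1-Ce^{-n}$, least squares satisfies*
$$\operatorname{dist}(\hat B,B)\le(2k)^C\Lambda^{L_+}\sigma\sqrt{h/m}. \tag{4.9}$$

*(b) Let $d\ge s\ge Ck$, $n\ge Ck^3$ and $\Lambda\ge C$. For every $m$ and every estimator, there is a configuration in $\mathcal C$ under which, with probability at least $1/3$,*
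$$\operatorname{dist}(\hat B,B)\ge\frac{1}{(2k)^C\log^3n}\min\Big\{1,\frac{\Lambda^{L_-}\sigma}{\sqrt m}\Big\}. \tag{4.10}$$

**Noiseless data.** When $\sigma=0$, part (a) recovers the subspace exactly at every load below $1/4$. It needs no initialization and no bound on the correlation between heads and residuals. For $n\ge d$, each client needs $\tilde O(k+s)$ samples.

**Noisy data.** Fix $k$ and a load away from the jumps. Up to logarithms and a factor $h$, a sufficiently small target error $\varepsilon$ requires $m\asymp\sigma^2\Lambda^{2L}/\varepsilon^2$. For $k=64$ and $\alpha=0.17$, the dependence on the residual magnitude is $\Lambda^{12}$. The lower bound allows the server to see all raw data, and it decays only logarithmically in $n$. It concerns the representation, whose accuracy is the hypothesis of the new-client guarantee of FedORS. It does not bound the prediction error of participating clients.

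## 5 CONCLUSION

Orthogonality extends identifiability from loads of order $1/k$ to all loads below $1/4$. In this extended range, the worst-case sensitivity is an explicit power of the residual magnitude, and the same power controls learning from noisy samples. We have not determined the exponent at its jumps or the minimax rate when $s\ll k$. Finding an efficient algorithm for the whole identifiable range also remains open.

## REFERENCES

A. Agarwal, S. Negahban, and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012.

Anonymous. FedORS: Sample-efficient personalized federated learning via orthogonal residual sparse components. Submitted to ICLR, 2027.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

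V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. In *ICML*, 2021.

P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

P. Halmos. Two subspaces. *Transactions of the AMS*, 1969.

D. Hsu, S. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.

M. Hubert, J. Raymaekers, and P. Rousseeuw. Cellwise outliers. arXiv:2604.14182, 2026.

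W. Kong, M. Qiao, and R. Sen. A combinatorial approach to robust PCA. arXiv:2311.16416, 2023.

P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In *NeurIPS*, 2014.

S. Pal, P. Varshney, et al. Sample-efficient personalization: Modeling user parameters as low rank plus sparse components. In *AISTATS*, 2024. arXiv:2210.03505.

J. Raymaekers and P. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156, 2023.

N. Shi and R. Al Kontar. Personalized PCA: Decoupling shared and unique features. arXiv:2207.08041, 2022.

N. Shi, S. Fattahi, and R. Al Kontar. Triple component matrix factorization: Untangling global, local, and noisy components. arXiv:2404.07955, 2024.

M. Sitharam, M. Tarifi, and M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.

J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM Journal on Mathematics of Data Science*, 2019.

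R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

## A RELATED WORK

**Shared and personalized components.** Collins et al. (2021) analyze federated learning of a shared subspace, and Cai et al. (2026) study sharp rates for estimating one. Pal et al. (2024) give an efficient method for the model with sparse residuals, under incoherence and without orthogonality. Shi & Al Kontar (2022) use orthogonality to separate shared from local low-rank factors, and Shi et al. (2024) add sparse noise to that model. In FedORS the sparse component itself is orthogonal to the shared one, which is what produces the recursion (3.4).

**Low-rank plus sparse decomposition.** Chandrasekaran et al. (2011), Hsu et al. (2011) and Netrapalli et al. (2014) obtain efficient exact recovery under incoherence. Agarwal et al. (2012) treat noise under a spikiness bound. Kong et al. (2023) allow arbitrary subspaces when the corrupted positions are random. Tanner et al. (2019) show that the set of low-rank plus sparse matrices need not be closed. The $1/k$ obstruction without orthogonality is a version of the familiar propagation of cellwise outliers (Raymaekers & Rousseeuw, 2023; Hubert et al., 2026), and we include it only for comparison. To our knowledge, neither the threshold nor the conditioning of the orthogonal model has been determined before.

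**Techniques.** We use the classical geometry of two projections (Halmos, 1969) and the subset selection theorem of Guruswami & Sinop (2012). Lemma 1 is a quantitative relative of the dictionary lower bounds for generic data of Sitharam et al. (2014). Theorem 3(b) combines moment matching (Cai & Low, 2011) with the contamination device of Chen et al. (2018).

## B PROOFS

We rely on three published results.

**Fact 1 (Guruswami & Sinop, 2012, Theorem 1.1, transposed)** *For any matrix $Z$ and integers $\ell'\ge\ell\ge1$, there are a submatrix $Z_{\mathcal J}$ of at most $\ell'$ rows and a matrix $M$ with*
$$\|Z-MZ_{\mathcal J}\|_F^2\le\frac{\ell'+1}{\ell'+1-\ell}\min_{\operatorname{rank}Y\le\ell}\|Z-Y\|_F^2.$$

**Fact 2 (Warren, 1968; Goldberg & Jerrum, 1995)** *Any $q\ge\ell$ polynomials of degree at most $g$ in $\ell$ real variables realize at most $(8egq/\ell)^\ell$ sign patterns in $\{-,0,+\}^q$. A class of sets with $\ell$ real parameters, whose membership test is a Boolean formula in $q$ polynomial inequalities of degree at most $g$, has VC dimension at most $2\ell\log_2(8egq)$.*

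**Fact 3 (Vershynin, 2018, Theorem 8.3.23, with bounded differences)** *For a class of VC dimension $V\ge1$ and $n$ i.i.d. points, all empirical frequencies are within $C\sqrt{V/n}+t$ of their expectations with probability at least $1-e^{-2nt^2}$.*

### B.1 Key Lemmas

Lemma 1 verifies Assumption 4. Lemma 2 builds the sequence of tilts behind Theorem 2. Lemma 3 is a standard covering bound used for Theorem 3.

**Lemma 1** *Let $W$ have independent $\mathcal N(0,1)$ entries and let $n\ge Ck^3$. With probability at least $1-Ce^{-cn}$, every $W'$ with $\|W'-W\|\le c\sqrt n$ satisfies Assumption 4.*

**Proof of Lemma 1.** Put $\omega=2c_\delta<1$. Fix $a$, and pad $M$ with zeros so that it has $\lfloor a/\delta\rfloor$ columns. Let $\mathcal E_{A,M}$ be the set of $w$ satisfying (2.2) with $\omega$ in place of $c_\delta$.

For a support $T$ of size at most $(1-\delta)a$, the squared distance from $Aw_i$ to the span of the columns $M_T$ is $\chi^2_\nu$ with $\nu\ge\delta a$. Exponential Markov gives
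$$\mathbb P(\chi^2_\nu<\omega^2a)\le e^a(1+2/\omega^2)^{-\nu/2}\le(e\omega^\delta)^a.$$
There are at most $2^{a/\delta}$ supports, so $\mathbb P(w_i\in\mathcal E_{A,M})\le(\delta/4)^a\le\delta/4$.

Membership in $\mathcal E_{A,M}$ is the disjunction over $T$ of
$$\det\operatorname{Gram}(M_T,Aw)<\omega^2a\det\operatorname{Gram}(M_T).$$
Indeed, dependent columns make both sides zero, and every span is generated by an independent subset. These polynomials have degree at most $2a+2$ and involve at most $Ck^2$ parameters. By Fact 2, the VC dimension is at most $Ck^3$.

Apply Fact 3, a union bound over $a$, and the usual Gaussian norm bound. With the stated probability, every $\mathcal E_{A,M}$ contains at most $\delta n/2$ heads, and $\|W\|\le\frac32\sqrt n$.

Finally, $\|A(W'-W)\|_F^2\le ac^2n$. For small $c$, at most $\delta n/2$ clients have $\|A(w_i'-w_i)\|>c_\delta\sqrt a$. Any other client whose head $w_i'$ satisfies (2.2) has $w_i\in\mathcal E_{A,M}$. □

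**Lemma 2** *Let $p,N$ be positive integers with $\beta=p/N<1/2$, and let $L=L(k,\beta/2)$, $\rho\ge1$ and $0<\varepsilon\le c$. Constants here depend only on $p,N$. There exist*

- *a dimension $d_0\le2k$ and column-orthonormal $B_0,B_0'\in\mathbb R^{d_0\times k}$ with $\operatorname{dist}(B_0,B_0')\ge c\varepsilon$;*
- *sets $T_0,\dots,T_{N-1}\subseteq[d_0]$ that cover each coordinate at most $p$ times;*
- *for each $u\in\{0,\dots,N-1\}$, a linear map $w\mapsto(w',q,q',z,f)$ on $\mathbb R^k$,*

*such that $\operatorname{supp}(z)\subseteq T_u$ and*
$$B_0w+q=B_0'w'+q',\qquad B_0^\top q=B_0'^\top q'=0,\qquad q'-q=z+f, \tag{B.11}$$
$$\|q\|+\|q'\|\le C\rho\|w\|,\qquad\|z\|+\|w'-w\|\le C\varepsilon\|w\|,\qquad\|f\|\le C\varepsilon\rho^{-L}\|w\|. \tag{B.12}$$
*For $(p,N)=(1,2)$, the same holds with $\rho=1$ and $f=0$.*

**Proof of Lemma 2.** First suppose $\beta<1/2$ and $L\ge1$. Use (3.4) with $\gamma=1/\beta-1$, and put $a=r_{L-1}$ and $b=r_L\le k$.

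*Step 1: supports.* For $l\ge1$ and $0\le u<N$, define
$$t_l(u)=\lceil(lN-u)/p\rceil,\qquad j_l=t_l(0)=l+\lceil\gamma l\rceil.$$
Then $t_l(u)$ is strictly increasing in $l$, with $1\le t_l(u)\le j_l$ and $t_{l+p}(u)=t_l(u)+N$. Also $j_p=N$ and $j_a=a+b$.

Put $T_u=\{t_1(u),\dots,t_a(u)\}$. The map $(l,u)\mapsto lN-u$ is injective, so each coordinate lies in at most $p$ of these sets.

Choose an invertible lower-triangular $\Gamma_0\in\mathbb R^{N\times N}$ with the following property. For every $u$ and every $l\le p$, its minor on rows $j_1,\dots,j_l$ and columns $t_1(u),\dots,t_l(u)$ is nonzero. A generic choice works. The diagonal entries of each such submatrix are distinct free entries of $\Gamma_0$, so its determinant is a nonzero polynomial.

Let $\Gamma$ be the leading $(a+b)\times(a+b)$ submatrix of $\operatorname{diag}(\Gamma_0,\Gamma_0,\dots)$. The matrices $\Gamma$ and $\Gamma_{T_0,T_u}$ are block diagonal, with invertible blocks from a fixed finite list. They and their inverses therefore have norm at most $C$.

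*Step 2: scales.* For $l\le b$, let $\lambda_l=\rho^{-t}$, where $t$ is the least index with $l\le r_t$. Set $j_0=0$ and $g_j=\lambda_l$ for $j_{l-1}<j\le j_l$. Write
$$\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_b),\qquad G=\operatorname{diag}(g_1,\dots,g_{a+b}).$$
List $[a+b]\setminus T_0$ as $i_1<\dots<i_b$. If $j_{l-1}<i_{l'}\le j_l$, then $l'\le j_l-l=\lceil\gamma l\rceil$. Thus $l\le r_t$ implies $l'\le r_{t+1}$, and
$$g_{i_{l'}}\le\rho\lambda_{l'}\qquad(l'\le b). \tag{B.13}$$

Put $R=G\Gamma G^{-1}$. Since $g_j$ is nonincreasing, conjugation by $G$ does not increase the modulus of any entry of a lower-triangular matrix. All blocks have size at most $N$, so
$$\|R\|,\quad\|R^{-1}\|,\quad\|G^2\Gamma^{-1}G^{-2}\|\ \le\ C. \tag{B.14}$$

*Step 3: subspaces.* Let $d_0=k+b$, and divide the coordinates into groups of sizes $a+b$, $b-a$ and $k-b$. Vectors in $\mathbb R^{a+b}$ are placed in the first group.

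Define $F,U\in\mathbb R^{d_0\times b}$ as follows. The columns of $F$ are rows $j_1,\dots,j_a$ of $R$, followed by the coordinate vectors of the second group. The columns of $U$ are columns $i_1,\dots,i_b$ of $R^{-1}$. Then $F^\top U=0$, and by (B.14) both matrices have all singular values in $[c,C]$.

Let $B_0'$ be an orthonormal basis of $\operatorname{col}(F)^\perp$, with projector $P'$. This subspace is the orthogonal sum of $\operatorname{col}(U)$ and the third coordinate group. Define
$$H=\varepsilon(F^+)^\top\Delta U^+,\qquad\Omega=(I+B_0'^\top H^\top HB_0')^{-1/2},\qquad B_0=(I+H)B_0'\Omega.$$
We have $H=(I-P')HP'$ and $c\varepsilon\le\|H\|\le C\varepsilon$. Hence $B_0$ is column-orthonormal, $\|\Omega-I\|\le C\varepsilon$, and $\operatorname{dist}(B_0,B_0')=\|HB_0'\Omega\|\ge c\varepsilon$.

*Step 4: the sparse difference.* Given $w$ and $u$, put $x=B_0'\Omega w$ and $\psi=U^+x$. Let $\zeta$ be the vector supported on $T_u$ with $(\Gamma\zeta)_{j_l}=\psi_l$ for all $l\le a$. By Step 1 it exists, is unique, and satisfies $\|\zeta\|\le C\|w\|$. Set
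$$z=\varepsilon G\zeta,\qquad v=\varepsilon^{-1}F\Delta^{-1}U^\top z.$$
Then $\|z\|\le C\varepsilon\|w\|$. Since $RG=G\Gamma$,
$$(F^\top z)_l=\varepsilon\lambda_l\psi_l\quad(l\le a),\qquad(F^\top z)_l=0\quad(a<l\le b). \tag{B.15}$$

The vector $U^\top z$ consists of entries $i_1,\dots,i_b$ of
$$\varepsilon R^{-\top}G\zeta=\varepsilon\,G\,(G^2\Gamma^{-1}G^{-2})^\top\zeta.$$
So (B.13) and (B.14) give $\|v\|\le C\rho\|w\|$. Since $z$ vanishes on the third group, we also have $H^\top v=(U^+)^\top U^\top z=P'z$.

*Step 5: the two decompositions.* Define
$$q=v-H^\top v,\qquad q'=v+Hx,\qquad w'=\Omega w-B_0'^\top z,\qquad f=Hx-(I-P')z.$$
Both sides of the first identity in (B.11) equal $x+Hx+v-H^\top v$, and $q'-q=Hx+P'z=z+f$. The vector $q'$ lies in $\operatorname{col}(F)$, so $B_0'^\top q'=0$. For every $x'\in\operatorname{col}(B_0')$,
$$\langle q,x'+Hx'\rangle=\langle v,Hx'\rangle-\langle H^\top v,x'\rangle=0,$$
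so $B_0^\top q=0$.

Finally, $f=(F^+)^\top(\varepsilon\Delta\psi-F^\top z)$. By (B.15), the vector in parentheses vanishes in its first $a$ entries and equals $\varepsilon\rho^{-L}\psi_l$ in the others. This proves the bound on $f$. The other bounds in (B.12) follow from those on $v$, $z$, $H$ and $\Omega$.

*Remaining cases.* If $L=0$, take $d_0=k+1$, $B_0'=[e_1,\dots,e_k]$, $H=\varepsilon e_{k+1}e_1^\top$, $T_u=\emptyset$ and $z=v=0$. Define $\Omega$, $B_0$ and $x$ as above and apply Step 5.

If $(p,N)=(1,2)$, run Steps 1–5 with $a=b=1$ and $\rho=\lambda_1=1$. The second group is then empty, so $f=0$. □

**Lemma 3** *Let $\mathcal K\subseteq\mathbb R^D$ be a union of $Q$ images of polynomial maps of degree at most two on $\mathbb R^\ell$. For $0<\eta\le1$, every subset of $\mathcal K$ inside the unit ball contains an $\eta$-net of itself with log-cardinality at most $\log Q+C\ell\log(2D/\eta)$.*

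**Proof of Lemma 3.** Consider the hyperplanes $x_j=t$ with $j\in[D]$ and $t\in(\eta/\sqrt D)\mathbb Z\cap[-1,1]$. There are at most $3D^{3/2}/\eta$ of them. Two points of the unit ball with the same sign pattern are within distance $\eta$.

By Fact 2, adding zero polynomials if necessary, each image realizes at most $(CD^{3/2}/\eta)^\ell$ patterns. Choose one point of the subset for each pattern that it realizes. □

### B.2 Proofs of the Main Theorems

**Proof of Theorem 1.** Write $P=BB^\top$ and $Q=I-P$, and define $P',Q'$ likewise. Let
$$\eta^2=\frac1n\sum_{i\in\mathcal G}\|\theta_i-\theta_i'\|^2.$$
Use $\gamma$ and $r_t$ from (3.4) at load $\alpha_+$.

Let $\lambda_1\ge\dots\ge\lambda_k$ be the singular values of $Q'B$. The matrix $P'Q$ has the same nonzero singular values, because $I-O^\top O$ and $I-OO^\top$ have the same spectrum for the square matrix $O=B'^\top B$. Put $\tau_a=(\sum_{l\ge a}\lambda_l^2)^{1/2}$, with $\tau_a=0$ for $a>k$. It suffices to bound $\tau_1$.

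*Step 1: a nearly sparse matrix.* By Assumption 1,
$$Y:=(P-P')\Theta=Q'BW-P'QS. \tag{B.16}$$
Since $s_i=Q\theta_i$ and $s_i'=Q'\theta_i'$, column $i$ of $Y$ also equals $s_i'-s_i+Q'(\theta_i-\theta_i')$.

Let $Z$ have column $s_i'-s_i$ for $i\in\mathcal G$, and let it agree with $Y$ on the other columns. Then $\|Y-Z\|_F\le\eta\sqrt n$, and each row of $Z$ has at most $(2\alpha+\delta)n$ nonzero entries.

*Step 2: selecting rows.* Fix $a\in[k]$ with $\lambda_a>0$, and set
$$a'=\lfloor(1+\delta)a\rfloor,\qquad b=\lceil\gamma a\rceil-1,\qquad E=2\tau_{a'+1}+\Lambda\tau_{b+1}+\eta.$$
In (B.16), truncate $Q'B$ to rank at most $a'$ and $P'Q$ to rank at most $b$. This shows that $Z$ is within Frobenius distance $E\sqrt n$ of a matrix of rank at most $\ell=a'+b$.

Fact 1 with $\ell'=\lfloor(1+\delta)\ell\rfloor$ gives $\mathcal J$ and $M$ such that
$$\|Y-MZ_{\mathcal J}\|_F\le\big(1+\sqrt{1+1/\delta}\big)E\sqrt n,\qquad|\mathcal J|\le(1+\delta)^2(1+\gamma)a=\frac{(1+\delta)^2a}{2\alpha_+}. \tag{B.17}$$
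By (2.3), $|\mathcal J|\le a/\delta$, and $Z_{\mathcal J}$ has at most $(1-\delta)(1-2\delta)an$ nonzero entries. Hence at least $2\delta n$ of its columns have at most $(1-\delta)a$ nonzero entries.

*Step 3: using diversity.* Take a singular value decomposition $Q'B=\sum_l\lambda_lu_lv_l^\top$. Let $\Phi$ have rows $\lambda_l^{-1}u_l^\top$ and let $A$ have rows $v_l^\top$, for $l\le a$. Then $\|\Phi\|=1/\lambda_a$ and $\Phi P'=0$, so $\Phi Y=AW$.

Apply Assumption 4 to $A$ and $\Phi M$. Among the sparse columns found in Step 2, at least $\delta n$ give an error of at least $c_\delta\sqrt a$. Therefore
$$c_\delta\sqrt{\delta an}\le\|AW-\Phi MZ_{\mathcal J}\|_F\le CE\sqrt n/\lambda_a.$$
Since $\tau_a\le\sqrt{2a}\,\lambda_a+\tau_{a'+1}$, there is a constant $C_1\ge1$ with
$$\tau_a\le C_1\big(\tau_{\lfloor(1+\delta)a\rfloor+1}+\Lambda\,\tau_{\lceil\gamma a\rceil}+\eta\big). \tag{B.18}$$
This inequality also holds when $\lambda_a=0$.

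*Step 4: solving the recursion.* Starting from $a=1$, expand (B.18) until every remaining index exceeds $k$. Each substitution multiplies the index by at least $\min\{1+\delta,\gamma\}>1$. The resulting binary tree thus has depth $D\le C\log(2k)$.

A node with index at most $k$ contributes at most $C_1^D\Lambda^t\eta$, where $t$ counts the uses of the second branch on the path to it. Its index is at least $r_t$, so $t\le L_+$. Summing over the nodes gives
$$\tau_1\le(2C_1)^D\Lambda^{L_+}\eta\le(2k)^C\Lambda^{L_+}\eta.\qquad\square$$

**Proof of Theorem 2.** For (a), choose a rational $\beta=p/N\in[2\alpha_-,2\alpha)$. For (b), take $(p,N)=(1,2)$ and $\beta=1/2$. Fix an integer $K$ with $\beta/2+1/K<\alpha$.

The residuals $q,q'$ of Lemma 2 need not have small load, so we replace each coordinate by $K$ copies. Define
$$Jx=x\otimes\mathbf 1_K/\sqrt K,\qquad J_tx=\sqrt K\,x\otimes e_t\quad(t\in[K]).$$
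Then $J^\top J=J^\top J_t=I$. Put $B=JB_0$ and $B'=JB_0'$, padded with zero rows to dimension $d$. This preserves their distance.

Distribute the clients as evenly as possible among the $2NK$ types
$$(u,\chi,t)\in\{0,\dots,N-1\}\times\{0,1\}\times[K].$$
For a client of type $(u,\chi,t)$, apply map $u$ of Lemma 2 to $w_i$. Keep the resulting head $w_i'$, and set
$$s_i=J_tq-\chi(J-J_t)z,\qquad s_i'=J_tq'+(1-\chi)(J-J_t)z. \tag{B.19}$$

We have $J^\top s_i=q$ and $J^\top s_i'=q'$, so both configurations satisfy Assumption 1. By (B.11),
$$\theta_i'-\theta_i=(J_t-J)(q'-q-z)=(J_t-J)f. \tag{B.20}$$
This vector is annihilated by $J^\top$, so it is orthogonal to both representations.

Coordinate $(j,t')$ of $s_i$ can be nonzero only if $t=t'$, or if $\chi=1$ and $j\in T_u$. This covers at most $2N+pK$ types. The corresponding row of $S$ therefore has at most
$$(2N+pK)\Big(\frac n{2NK}+1\Big)\le\alpha n$$
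nonzero entries when $n\ge C$. The same count with $\chi=0$ applies to $S'$.

There are boundedly many types, and within each type all maps are linear in $w_i$. So (B.12) and $\|W\|\le2\sqrt n$ give
$$\|S\|,\ \|S'\|\le C_0\rho\sqrt n,\qquad\|W'-W\|\le C\varepsilon\sqrt n$$
for a constant $C_0\ge1$.

For (b), take $\rho=1$, so that $f=0$. For (a), take $\rho=\Lambda/C_0$. The exponent $L=L(k,\beta/2)$ satisfies $L_-\le L\le C\log k$. Hence $\rho^{-L}\le k^C\Lambda^{-L_-}$, and (B.20) gives (3.6). □

**Proof of Corollary 1.** On the event of Lemma 1, apply Theorem 1 with $\Lambda=\max\{1,\|S\|/\sqrt n\}$. Equal parameters give equal projectors, and then $S=(I-BB^\top)\Theta=S'$. Theorem 2(b) gives the failure above $1/4$.

Without Assumption 1, work in the first $k+1$ coordinates. Let $B'$ span $\mathbf 1^\perp$ and let $B$ span any other hyperplane. Distribute the clients evenly among the types $(j,\chi)\in[k+1]\times\{0,1\}$, and put
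$$z_i=(\mathbf 1^\top Bw_i)e_j,\qquad s_i=-\chi z_i,\qquad s_i'=(1-\chi)z_i.$$
Since $Bw_i-z_i\perp\mathbf 1$, it equals $B'w_i'$ for some $w_i'$. Thus $\Theta=\Theta'$, and each residual row has at most $\lceil n/(2k+2)\rceil$ nonzero entries. □

**Proof of Corollary 2.** The upper bound is Theorem 1. For the lower bound, take $W$ in the event of Lemma 1 and apply Theorem 2(a) with small $\varepsilon$. Both head matrices satisfy Assumption 4. Now combine (3.6) with $\|W\|_F\le2\sqrt{kn}$. □

**Proof of Theorem 3(a).** Let $\mathcal V$ be the set of matrices $B'W'+S'-\Theta\operatorname{diag}(t)$, where $S'$ has $s$-sparse columns and $B'\in\mathbb R^{d\times k}$, $W'$ and $t\in\mathbb R^n$ are unrestricted. It contains $\hat\Theta-\Theta$ and is closed under rescaling individual columns.

Define $\mathcal X(V)=(X_i^\top v_i)_{i\le n}\in\mathbb R^{mn}$. Both $\mathcal V$ and $\mathcal X(\mathcal V)$ are unions of at most $d^{sn}$ quadratic images in $dk+n(k+s+1)$ variables. By Lemma 3, the nets used below have log-cardinality at most $Cnh$.

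*Prediction error.* Condition on the designs, and take an $(mn)^{-1/2}$-net of the unit vectors in $\mathcal X(\mathcal V)$. Apply a Gaussian union bound on this net, together with the bound $\|\xi\|\le C\sqrt{mn}$. With probability at least $1-2e^{-n}$,
$$\langle\xi,\mathcal X(V)\rangle\le C\sqrt{nh}\,\|\mathcal X(V)\|\qquad\text{for all }V\in\mathcal V.$$
The true configuration is feasible, so
$$\|\mathcal X(\hat\Theta-\Theta)\|^2\le2\sigma\langle\xi,\mathcal X(\hat\Theta-\Theta)\rangle+\sigma^2.$$
It follows that
$$\|\mathcal X(\hat\Theta-\Theta)\|^2\le C\sigma^2nh. \tag{B.21}$$

*Parameter error on most clients.* Let $n_0=\lceil\delta n\rceil$. Let $\mathcal V_0\subseteq\mathcal V$ consist of the matrices with exactly $n_0$ nonzero columns, each of norm $n_0^{-1/2}$. For fixed $V\in\mathcal V_0$, the variable $n_0\|\mathcal X(V)\|^2$ is $\chi^2_{mn_0}$. Hence $\|\mathcal X(V)\|\ge\sqrt m/2$ except with probability $e^{-cmn}$.

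Also $\|\mathcal X\|\le C_2\sqrt{dmn}$ except with probability $e^{-n}$. Take a net of $\mathcal V_0$ of radius $1/(4C_2\sqrt{dn})$. Since $m\ge Ch$, a union bound gives $\|\mathcal X(V)\|\ge\sqrt m/4$ throughout $\mathcal V_0$, with probability at least $1-2e^{-n}$.

Consequently, fewer than $n_0$ clients have
$$\|X_i^\top(\hat\theta_i-\theta_i)\|<\tfrac14\sqrt m\,\|\hat\theta_i-\theta_i\|.$$
Otherwise, normalizing $n_0$ such columns and zeroing the rest would contradict the bound on $\mathcal V_0$.

Let $\mathcal G$ be the set of remaining clients. By (B.21), $n^{-1}\sum_{i\in\mathcal G}\|\hat\theta_i-\theta_i\|^2\le C\sigma^2h/m$. Theorem 1 now gives (4.9). □

**Proof of Theorem 3(b).** We may assume $\sigma>0$. Fix $W$ in the event of Lemma 1 with $\max_i\|w_i\|^2\le Ck\log n$. A Gaussian matrix has both properties with positive probability.

Apply Theorem 2(a) with load $\alpha'=(\alpha_-+\alpha)/2$, magnitude $\Lambda/2$, and
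$$\varepsilon=(2k)^{-C_3}(\log n)^{-3}\min\{1,\Lambda^{L_-}\sigma/\sqrt m\},$$
where $C_3$ is a sufficiently large constant. Both head matrices satisfy Assumption 4. The differences $f_i=\theta_i'-\theta_i$ obey
$$\|f_i\|\le\eta:=(2k)^C\Lambda^{-L_-}\varepsilon\sqrt{\log n}.$$
Put $p=\lceil\log_2(100n)\rceil$ and $R=100p^2/(\alpha-\alpha')$.

*Two priors.* For a polynomial $\phi$ of degree at most $p$, Markov's polynomial inequality gives
$$|\phi(1)-\phi(0)|\le\sup_{[-R,R]}|\phi'|\le\frac{p^2}R\sup_{[-R,R]}|\phi|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-R,R]$, of total variation norm at most $p^2/R$, with $\int\phi\,d\nu=\phi(1)-\phi(0)$ for all such $\phi$. In particular, $\nu_+$ and $\nu_-$ have equal mass.

Let $\pi_0$ be the normalization of $\nu_+$ plus a unit mass at $0$. Let $\pi_1$ be the normalization of $\nu_-$ plus a unit mass at $1$. These laws share their first $p$ moments, and $\pi_j(\{j\})\ge1-p^2/R$.

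Under hypothesis $j\in\{0,1\}$, draw the $t_i$ independently from $\pi_j$ and give client $i$ the parameter
$$\theta_i+t_if_i=Bw_i+(s_i+t_if_i)=B'w_i'+\big(s_i'+(t_i-1)f_i\big).$$
Use the first decomposition for $j=0$ and the second for $j=1$.

Both decompositions satisfy Assumption 1, since $f_i$ is orthogonal to both representations. Their residuals are $Ck$-sparse. Our choice of $\varepsilon$ ensures $R\eta\le1/4$, so Assumption 3 holds. With probability at least $0.99$, at most $(\alpha-\alpha')n$ clients have $t_i\ne j$. On that event the configuration belongs to $\mathcal C$.

*Indistinguishability.* Let $\mu_i=\|X_i^\top f_i\|/\sigma$. With probability at least $0.99$ over the designs,
$$R\max_i\mu_i\le CR\sqrt{m\log n}\,\eta/\sigma\le\tfrac12.$$
Given such designs, a sufficient statistic for $t_i$ has law $\mathcal N(t_i\mu_i,1)$. Its density relative to $\mathcal N(0,1)$ is $\sum_{l\ge0}(t_i\mu_i)^l\mathrm{He}_l/l!$, where the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_l|\le\sqrt{l!}$.

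The terms with $l\le p$ cancel between the two priors. The total variation distance for one client is therefore at most $\sum_{l>p}2^{-l}=2^{-p}$. For the entire data set it is at most $0.01+n2^{-p}\le0.02$.

By the triangle inequality, no estimate is within distance strictly less than $\operatorname{dist}(B,B')/2$ of both subspaces. Under one of the hypotheses, the error is thus at least $c\varepsilon$ with probability at least $0.49$. Discarding configurations outside $\mathcal C$ costs at most $0.01$. Some configuration in $\mathcal C$ therefore satisfies (4.10) with probability at least $1/3$. □
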